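# Relative-Error Kernel Matrix Approximation in Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large kernel matrices are commonly replaced by a product $CUC^T$, where $C$ holds the columns of a few landmark points. To come within a factor $1+\epsilon$ of the best rank-$k$ Frobenius error, the Nyström method and the fast model of Wang, Zhang and Zhang must sample $\Omega(\sqrt{nk/\epsilon})$ of the $n$ points. Later sublinear-time algorithms use samples at least as large. We show that this many points never have to be held in memory. For any bounded black-box kernel and any arrival order, one pass that stores $\tilde O(k/\epsilon^2)$ points finds landmarks of this quality. A second pass, storing $\tilde O(k/\epsilon^4)$ points, reduces them to $O(k/\epsilon)$ and computes a positive semi-definite $U$ of rank $k$. The dependence on $k$ is optimal up to logarithms. With $\tilde O(k^2)\,\mathrm{poly}(1/\epsilon)$ points, a single pass suffices for everything. The error bounds include an arbitrarily small additive term, which affects the memory only logarithmically.

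## 1. Introduction

Given points $x_1,\dots,x_n$ and a kernel $\kappa$, the kernel matrix $K=[\kappa(x_i,x_j)]$ is symmetric positive semi-definite (SPSD). When it is too large to form, one selects $c$ landmark points and approximates $K$ by $CUC^T$. Here $C$ consists of the landmarks' columns and $U$ is $c\times c$. The landmarks and $U$ determine the approximation, since a row of $C$ can be recomputed from its data point.

This description can be very short. The *prototype model*, which uses the best $U$ for the given $C$, comes within $1+\epsilon$ of the best rank-$k$ error with $c=O(k/\epsilon)$ landmarks (Wang, Luo and Zhang, 2016). However, it reads all of $K$.

The known ways to read less involve about $\sqrt n$ points. The Nyström method needs $\Omega(\sqrt{nk/\epsilon})$ landmarks (Wang and Zhang, 2013). The *fast model* of Wang, Zhang and Zhang (2016) keeps few landmarks and fits $U$ on an auxiliary sample, but its authors prove that this sample must have size $\Omega(\sqrt{nk/\epsilon})$. They also observe that memory often limits kernel methods more than time does. This raises the following question.

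**Question 1.** Fix a rank $k$ and parameters $\epsilon,\gamma\in(0,1)$. Assume that

- **A1** The points are read one at a time, in an arbitrary order fixed in advance.
- **A2** The kernel is a black box with $\kappa(x,x)\le1$. It can be evaluated only on points currently in memory.

Can one compute landmarks and a matrix $U$ that meet both requirements below?

- **R1** With $K_k$ the best rank-$k$ approximation of $K$,
$$\|K-CUC^T\|_F^2\le(1+\epsilon)\|K-K_k\|_F^2+\gamma^2. \tag{1}$$
- **R2** The algorithm makes $O(1)$ passes and uses $\mathrm{poly}(k,\epsilon^{-1},\log(n/\gamma))$ memory.

The parameter $\gamma$ acts as a working precision. For example, $\gamma=n^{-100}$ still permits memory polylogarithmic in $n$.

### 1.1 Main Results

We answer Question 1 affirmatively. Table 1 summarizes the bounds.

| Method | Access to the data | Points used |
|---|---|---|
| Nyström method | any | $\Omega(\sqrt{nk/\epsilon})$ sampled |
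| Fast model | any | $\Omega(\sqrt{nk/\epsilon})$ sampled |
| Bakshi et al. (2020) | random access | $\tilde O(\sqrt{nk/\epsilon})$ sampled |
| Theorem 3, landmarks | one pass | $\tilde O(k/\epsilon^2)$ stored |
| Theorem 3, $O(k/\epsilon)$ landmarks and $U$ | two passes | $\tilde O(k/\epsilon^4)$ stored |
| Theorem 4, landmarks and $U$ | one pass | $\tilde O(k^2)\,\mathrm{poly}(1/\epsilon)$ stored |

*Table 1: Points used to attain the $1+\epsilon$ Frobenius bound.*

The results rest on a one-pass sampler for the ridge leverage scores of $K$ itself (Theorem 2). Earlier streaming samplers use the scores of $K^{1/2}$, which can require oversampling by a factor $\sqrt{n/k}$.

### 1.2 Paper Organization

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents the sampler and the two-pass algorithm. Section 5 removes the second pass. All proofs are in the appendices.

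## 2. Notation

We assume that $n$ is known and that $n=2^L$, padding the stream with points of zero kernel value. Let $\Lambda=\log_2(2n/\gamma)$. The notation $\tilde O$ hides powers of $\Lambda$, and $\lesssim$ hides an absolute constant. Arithmetic is exact.

For symmetric $M$, let $[M]_k^+$ be the nearest SPSD matrix of rank at most $k$ in Frobenius norm. Write $\mathrm{sym}(M)=(M+M^T)/2$.

A *block* of height $h$ is a dyadic subinterval of $[n]$ of length $2^h$. A *sample* on a block $P$ is a nonnegative vector $w\in\mathbb R^P$. Only points of positive weight are stored.

| Notation | Description |
|---|---|
| $K[P]$ | principal submatrix indexed by $P$ |
| $W$, $S$ | $W=\mathrm{diag}(w)=SS^T$; the columns of $S$ are $\sqrt{w_z}\,e_z$ for $w_z>0$ |
| $\nu_q^2$ | $\lVert K-K_q\rVert_F^2+\gamma^2$ |
| $G_\lambda$ | $K(K+\lambda I)^{-1}$ |
| $b_z$ | $\lVert G_\lambda e_z\rVert^2$, the ridge leverage score of $z$ at scale $\lambda$ |

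*Table 2: Frequently used notation.*

## 3. Related Work

### 3.1 Tools from Matrix Sketching

**Lemma 1.** *The following hold for matrices of order at most $n$.*

1. *(Tropp, 2012) For fixed symmetric $H$ and random symmetric $Y$, $\mathbb E\,\mathrm{tr}\,e^{H+Y}\le\mathrm{tr}\,e^{H+\log\mathbb Ee^Y}$.*
2. *(Tropp, 2012) Let $0\preceq Y_i\preceq aI$ be independent, with $\sum_i\mathbb EY_i\succeq\mu I$. For $\eta\in(0,1)$, $\sum_iY_i\succeq(1-\eta)\mu I$ except with probability $ne^{-\eta^2\mu/(2a)}$.*
3. *(Cohen, Nelson and Woodruff, 2016) If $\|Y\|_2\le1$ and $\|Y\|_F^2\le r$, one can compute in polynomial time a diagonal $D\succeq0$ with $O(r)$ nonzeros and $\|YDY^T-YY^T\|_2\le1/2$.*

### 3.2 Most Relevant Work

Musco and Woodruff (2017) obtained relative Frobenius error for every SPSD matrix in sublinear time. Bakshi, Chepurko and Woodruff (2020) reduced the number of entries read to $\tilde O(nk/\epsilon)$. Both use random access and a submatrix with at least $\sqrt{nk/\epsilon}$ rows and columns. Bhattacharjee et al. (2026) sample columns by squared length, also with random access.

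The closest streaming algorithm is SQUEAK (Calandriello, Lazaric and Valko, 2017). Like the method of Musco and Musco (2017), it builds a Nyström approximation, so the $\sqrt{nk/\epsilon}$ lower bound applies to it. We borrow its pattern of merging and resampling.

Scoring a stored item by what arrives after it goes back to Alon, Matias and Szegedy (1999) and Estan and Varghese (2002). Jayaram, Woodruff and Zhou (2024) find $\ell_2$ heavy hitters in this way, comparing only counters of similar age. Their setting corresponds to the kernel $\kappa(x,y)=\mathbf 1[x=y]$.

We also use the determinant bound for online leverage scores (Cohen, Musco and Pachocki, 2016) and the logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970). The passage from a good subspace to an SPSD approximation follows Clarkson and Woodruff (2017) and Bakshi et al. (2020).

### 3.3 Less Relevant Work

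Ghashami, Perry and Phillips (2016) stream random features. This requires a special kernel and gives additive error proportional to $n$. Tropp et al. (2017) stream updates to the matrix rather than data points, and use memory linear in $n$.

## 4. The Streaming SPSD Matrix Approximation Model

Section 4.1 explains the idea, and Section 4.2 gives the sampler. Section 4.3 states the error bounds, and Section 4.4 discusses optimality.

### 4.1 Motivation

Take $\kappa(x,y)=\mathbf 1[x=y]$. Let one item recur every $\sqrt n$ steps and let all others be distinct. Then $K$ has one eigenvalue $\sqrt n$, which accounts for about half of $\|K\|_F^2$. A uniform sample needs about $\sqrt n$ points to contain this item.

Instead, keep each point for at least $T$ steps with probability about $1/T$. This stores $O(\log n)$ points on average, and with constant probability some copy survives long enough to meet the next one. Thus the part of a column below the diagonal reveals that the column matters.

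For a general kernel, we must discount whatever the other stored columns already explain. This is a regression over all rows of $K$, most of which have been discarded. We use the later rows exactly and represent the earlier rows by an independent sample, called a *witness*.

A small witness may miss some directions entirely. The key step, Lemma 7, shows that a trace bound on its distortion is enough. The samples produced satisfy the same trace bound, so they can serve as witnesses for longer blocks.

### 4.2 Algorithm and Memory Cost

Let $w$ be a sample on a block $P$. Let $\omega$ be a second sample on $P$, the witness, and put $\Omega=\mathrm{diag}(\omega)$. The *forward score* of $z\in P$ is
$$f_z(w,\delta)=\min_\beta\Big\{\sum_i\frac{\beta_i^2}{w_i}+\frac1{\delta^2}\sum_{j\in P}\big(\omega_j+\mathbf 1[j\ge z]\big)\big(K[P](e_z-\beta)\big)_j^2\Big\}, \tag{2}$$
where $\beta$ is supported on $\{i\in P:i<z,\ w_i>0\}$. The *load* is
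$$F(\delta)=\sum_{z\in P}\min\{1,\,w_zf_z(w,\delta)\}.$$
It is non-increasing in $\delta$ and tends to zero.

**Algorithm 1: Forward sampling.**

*Input:* a rank $r$, an accuracy $\zeta$, and a number $m$ of output samples.

Let $c_0$ be a large constant. Set $t=\lceil c_0L^4/\zeta\rceil$, $R=\lceil c_0\Lambda\rceil$ and $\delta_{\min}^2=\gamma^2/(nr)$. Create groups $1,\dots,L-1$ of $R^2$ samplers each, and a group $L$ of $m$ samplers. All samplers use independent coins.

When $x_z$ arrives, every sampler gives it weight $1$. Then, for $h=1,\dots,L-1$, if a block $P$ of height $h$ ends at $z$:

1. Every sampler in groups $h,\dots,L$ concatenates its samples on the two halves of $P$.
2. Group $h$ is divided into $R$ batches of size $R$. The batch averages are the $R$ witnesses of $P$.
3. Every sampler in groups $h+1,\dots,L$ *reduces* its sample $w$ on $P$. For each witness $\omega$ it finds the least $\hat\delta_\omega$ with $\hat\delta_\omega^2\in\{2^i\delta_{\min}^2:i\ge0\}$ and $F(\hat\delta_\omega)\le40r\Lambda$. It keeps each stored $i\in P$ independently with probability
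$$\pi_i=\min\Big\{1,\ \max\big\{\tfrac14,\ t\max_\omega w_if_i(w,\hat\delta_\omega)\big\}\Big\},$$
and gives a kept point the weight $w_i/\pi_i$.
4. Group $h$ erases its samples on $P$.

*Output:* for each sampler in group $L$, the concatenation of its samples on the two halves of $[n]$.

To evaluate (2), a sampler maintains, for each stored $z$ and all stored $i,i'\le z$, the running sum $\sum_{j\ge z}K_{ji}K_{ji'}$. This is possible because $i$ and $i'$ have been in memory since $z$ arrived. The witness terms involve only stored points. The number of stored scalars and the work per arrival are therefore polynomial in $\Lambda$ and the number of stored points.

### 4.3 Error Analysis

**Theorem 2 (Sampling).** *Let $r,m\le n$ and $1/n\le\zeta\le1/(64\Lambda)$. With probability $0.99$, Algorithm 1 never stores more than $\tilde O(mr/\zeta)$ points. With probability $0.99$ over the coins of groups $1,\dots,L-1$, the following holds conditionally on those coins. The output samples are i.i.d., and each satisfies:*

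*(a) $0\le w_z\le n^2$, $\mathbb Ew_z=1$, and distinct coordinates are uncorrelated.*

*(b) With $v_z=\mathrm{Var}(w_z)$, for every scale $\lambda\ge\nu_r/\sqrt r$ and every $u\ge\zeta$,*
$$\sum_{z:\ v_zb_z>u}b_z\le\frac{\zeta\,\nu_r^2}{u\lambda^2}.$$

Independent sampling with probabilities $p_z$ has $v_z=1/p_z-1$. So (b) says that the output behaves like ridge leverage score sampling, outside a set of small total score. The proof is in Appendix A.

**Algorithm 2: The two-pass model.**

1. *First pass.* Run Algorithm 1 with $r=\lceil k/\epsilon\rceil$, $\zeta=\epsilon/(64\Lambda)$ and $m=R$. Let $S$ represent the average of the output samples, and let $A=KS$.
2. *Second pass.* Accumulate $A^TA$. Draw two independent row samples $S_1,S_2$ with probabilities $p_z=\min\{1,s\ell_z\}$ and weights $1/p_z$. Here $\ell_z$ are the row leverage scores of $A$, and $s=c_0(\epsilon^{-2}+\Lambda)$.
3. Let $\xi^2=(\|A-A_r\|_F^2+\gamma^2)/r$. Apply Lemma 1(3) to $(AA^T+\xi^2I)^{-1/2}A$ to select $O(r)$ landmarks. Let $C$ contain their columns, and let $V$ be an orthonormal basis of its range.
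4. Let $M=\mathrm{sym}\big((S_1^TV)^\dagger(S_1^TKS_2)(V^TS_2)^\dagger\big)$. Output the landmarks and $U=(C^\dagger V)[M]_k^+(C^\dagger V)^T$.

No matrix with $n$ rows is formed. Steps 3 and 4 need only $A^TA$ and kernel values between stored points. Step 4 is the fast model with independent samples on its two sides.

**Theorem 3 (Main Result).** *Run Algorithm 2 with $\epsilon$ divided by a suitable constant. With probability at least $0.8$:*

1. *The first pass stores $\tilde O(k/\epsilon^2)$ points. Its landmarks satisfy (1) for some SPSD $U$ of rank at most $k$.*
2. *The second pass stores $\tilde O(k/\epsilon^4)$ points. The output has $O(k/\epsilon)$ landmarks and an SPSD $U$ of rank at most $k$, and it satisfies (1).*

The proof is in Appendix B.

### 4.4 Additional Properties

The linear dependence on $k$ is necessary. An algorithm that makes $p$ passes and stores $N$ points can see only $O(pnN)$ distinct entries of $K$. Musco and Woodruff (2017) show that $\Omega(nk/\epsilon)$ entries are needed when $nk/\epsilon=o(n^2)$. Their instances have unit diagonal and optimal squared error $\Theta(n)$, so the term $\gamma^2$ is immaterial. Hence $pN=\Omega(k/\epsilon)$.

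The number of output landmarks is also optimal up to a constant, by the lower bound of Wang, Luo and Zhang (2016).

## 5. Extension to a Single Pass

With a smaller $\zeta$, the row samples can be drawn before the landmarks are known. Take output samples $S_0,S_1,\dots,S_p$ of Algorithm 1. Put $A=KS_0$ and $H_i=A^TW_iA+\lambda^2I$, where $\lambda$ is chosen from the load as in Appendix C.1. Define
$$U_1=\mathrm{sym}\big(H_1^{-1}A^TW_1KW_2AH_2^{-1}\big),\qquad \hat H=\Big(\frac1p\sum_{i=1}^pH_i^{-1}\Big)^{-1}, \tag{3}$$
$$U_2=\hat H^{-1/2}\big[\hat H^{1/2}U_1\hat H^{1/2}\big]_k^+\hat H^{-1/2}. \tag{4}$$
These depend only on the small matrices $S_i^TKS_j$. We use a harmonic mean because a single $H_i$ can greatly overestimate $A^TA+\lambda^2I$. Since $A$ is a rescaled set of columns, $AU_iA^T$ has the form $CUC^T$.

**Theorem 4 (Single Pass).** *Each of the following can be achieved in one pass, with probability at least $0.8$.*

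1. *With $\tilde O(k^2)$ stored points, $\|K-AU_1A^T\|_2\le\nu_k/\sqrt k$.*
2. *With $\tilde O(k^2/\epsilon^{14})$ stored points, $AU_2A^T$ is SPSD, has rank at most $k$, and satisfies (1).*

Part 1 is a kernel analogue of the $\ell_2$ heavy-hitters guarantee. The proof is in Appendix C.

## 6. Concluding Remarks

The $\sqrt n$ lower bounds for the Nyström method and the fast model do not limit the memory needed for kernel approximation. A polylogarithmic number of points per unit of rank suffices, provided they are compared with the stream as it passes.

The results are theoretical, and the logarithmic factors are large. Two questions remain open: whether $U$ can be computed in a single pass with a number of points nearly linear in $k$, and what the right dependence on $\epsilon$ is.

## Appendix A. Proof of Theorem 2

For a block $P$ define
$$\tau_P^2=\|K[P]-K[P]_r\|_F^2+\gamma^2|P|/n,\qquad\delta_P=\tau_P/\sqrt r.$$
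Then $\tau_{[n]}=\nu_r$ and $\delta_P\ge\delta_{\min}\ge\gamma/n$. Submatrices of $K[P]_r$ have rank at most $r$, so
$$\sum_Q\tau_Q^2\le\tau_P^2\quad\text{for disjoint blocks }Q\subseteq P. \tag{5}$$

Call a random sample on $P$ *reliable* if it satisfies (a) and (b) with $K[P],\tau_P$ in place of $K,\nu_r$. Call a witness on $P$ *good* if, writing $K$ for $K[P]$,
$$\mathrm{tr}\big(\Omega(K-K_r)^2\big)\le100\tau_P^2,\qquad\mathrm{tr}\big(K^2(K\Omega K+\delta_P^2I)^{-1}\big)\le6r. \tag{6}$$
For a fixed witness on $P$, the *ideal score* is $f_z^P=f_z(\mathbf 1,\delta_P)$. It uses all earlier columns of the block.

Fix $z$, and let $a_i$ be column $i$ of $K[P]$ with entry $j$ scaled by $(\omega_j+\mathbf 1[j\ge z])^{1/2}$. Solving the ridge regression (2) gives
$$f_z(w,\delta)=a_z^T\Big(\sum_{i<z}w_ia_ia_i^T+\delta^2I\Big)^{-1}a_z. \tag{7}$$

### A.1 Sample Size

**Lemma 5.** *Let $w,\omega$ be samples on $P$ with entries at most $n^2$. For an integer $q\ge1$ put $\rho_i=\|(\Omega+I)^{1/2}(K[P]-K[P]_q)e_i\|^2$. Suppose $\delta\ge\delta_{\min}$ and $q\delta^2\ge\sum_{i\ne z}w_i\rho_i$ for some $z\in P$. Then $F(\delta)\le40q\Lambda$.*

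*Proof.* Let $M=(\Omega+I)^{1/2}K[P]W^{1/2}$, with columns $m_i$. Replacing the indicator in (2) by $1$ can only raise a score. Hence
$$w_if_i(w,\delta)\le m_i^T\Big(\sum_{j<i}m_jm_j^T+\delta^2I\Big)^{-1}m_i.$$
The inequality $\min\{1,x\}\le2\ln(1+x)$ and the matrix determinant lemma give $F(\delta)\le2\ln\det(I+MM^T/\delta^2)$.

Since $\|M\|_2^2\le2n^6$, each of the top $q+1$ singular values contributes at most $8\Lambda$ to the log-determinant. Also, $M$ is within squared Frobenius distance $\sum_{i\ne z}w_i\rho_i$ of a matrix of rank at most $q+1$. So the other singular values contribute at most $q$ in total. ∎

Since $\pi_i\ge1/4$, all weights are at most $4^L=n^2$. Let $N_0=160tRr\Lambda$. If both halves of a block hold at most $N_0$ points, the reduced sample has expected size at most $N_0/2+40tRr\Lambda=3N_0/4$. By the Chernoff bound, its size exceeds $N_0$ with probability at most $e^{-N_0/36}$. Each sampler holds samples on $O(L)$ blocks at a time. A union bound over samplers and blocks proves the memory claim.

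### A.2 Variance of the Weights

Condition on the witnesses that a sampler uses. Its samples on disjoint blocks are then independent. A reduction multiplies the weights by conditionally independent factors of mean one. By induction,
$$\mathbb Ew_z=1,\qquad\mathbb E[w_zw_i]=1\quad(i\ne z),$$
which is property (a).

**Lemma 6.** *Fix the witnesses of a block $Q$, and let $w$ be a random sample on $Q$ satisfying (a). For each witness,*
$$\mathbb E\big[w_z/f_z(w,\delta_Q)\big]\le1/f_z^Q.$$
*If that witness is good, the reduction at $Q$ increases $\mathrm{Var}(w_z)$ by at most $203/(tf_z^Q)$.*

*Proof.* We may assume $f_z^Q>0$. Let $y=(\sum_{i<z}a_ia_i^T+\delta_Q^2I)^{-1}a_z$. Then
$$f_z^Q=y^Ta_z=\sum_{i<z}(y^Ta_i)^2+\delta_Q^2\|y\|^2.$$
By (7) and the Cauchy–Schwarz inequality, for every $\delta>0$,
$$\frac1{f_z(w,\delta)}\le\frac{\sum_{i<z}w_i(y^Ta_i)^2+\delta^2\|y\|^2}{(f_z^Q)^2}. \tag{8}$$
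Multiplying by $w_z$ and taking expectations proves the first claim.

Lemma 5 with $q=r$ gives $\hat\delta_\omega^2\le\delta_{\min}^2+\frac2r\sum_{i\ne z}w_i\rho_i$. For a good witness, $\sum_i\rho_i\le101\tau_Q^2$. Thus $\mathbb E[w_z\hat\delta_\omega^2]\le203\delta_Q^2$, and (8) yields $\mathbb E[w_z/f_z(w,\hat\delta_\omega)]\le203/f_z^Q$. Finally, the new weight has conditional second moment
$$w_z^2/\pi_z\le w_z^2+w_z/\big(tf_z(w,\hat\delta_\omega)\big).\qquad∎$$

### A.3 Key Lemma

An individual forward score can be far below the ridge leverage score. The next lemma shows that the points where this happens carry little total score.

**Lemma 7.** *Let $Q\subseteq P$ be blocks, and fix a good witness on $Q$. Let $b_z$ be the ridge leverage scores of $K[P]$ at a scale $\lambda\ge\delta_P$. For $\theta\ge16$, the set $\mathcal A=\{z\in Q:f_z^Q<b_z/\theta\}$ satisfies*
$$\sum_{z\in\mathcal A}b_z\lesssim\frac{L^2\tau_Q^2}{\theta\lambda^2}.$$

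*Proof.* Write $K=K[Q]$, $\delta=\delta_Q$, $b=\sum_{\mathcal A}b_z$ and $f=\sum_{\mathcal A}f_z^Q\le b/\theta$. Order $\mathcal A$ by arrival. Let $\mathrm{low}(\cdot)$ denote the lower triangular part, including the diagonal.

Let $E$ have columns $e_z$, and let $\Gamma$ have as columns the minimizers defining $f_z^Q$, for $z\in\mathcal A$. Put
$$\Xi=\begin{bmatrix}\Gamma\\ \delta^{-1}\Omega^{1/2}K(E-\Gamma)\end{bmatrix}.$$
By (2),
$$\|\Xi\|_F^2+\delta^{-2}\|\mathrm{low}(E^TK(E-\Gamma))\|_F^2\le f. \tag{9}$$

*Step 1: normalizing the residuals.* Let $T$ be the inverse of the upper triangular Cholesky factor of $I+\Xi^T\Xi$. Then $T^T(I+\Xi^T\Xi)T=I$, so $\|T\|_2\le1$ and $\|\Xi T\|_2\le1$. Moreover,
$$\|I-T\|_F^2\le2\sum_i(1-T_{ii})\le-2\sum_i\ln T_{ii}=\ln\det(I+\Xi^T\Xi)\le f.$$
Define $Z=(E-\Gamma)T$ and $\Gamma'=E-Z=E(I-T)+\Gamma T$. We claim that
$$\|\Gamma'\|_F\le2\sqrt f,\qquad\|\mathrm{low}(E^TKZ)\|_F\le\delta\sqrt f,\qquad\|KZ\|_F^2\le30\tau_Q^2. \tag{10}$$
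The first bound is immediate. The second follows from (9), since $\mathrm{low}(YT)=\mathrm{low}(\mathrm{low}(Y)T)$ for upper triangular $T$.

For the third, let $N=K\Omega K+\delta^2I$. We have $\|\Omega^{1/2}KZ\|_2\le\delta$ and $\|Z\|_2\le2$, so $\|N^{1/2}Z\|_2^2\le5\delta^2$. By (6), $\|KN^{-1/2}\|_F^2\le6r$. The product of these two bounds is $30\tau_Q^2$.

*Step 2: using symmetry.* Let $\Phi$ consist of the columns of $K[P]^{1/2}$ indexed by $Q$, so that $\Phi^T\Phi=K$. Let $B=K[P](K[P]+\lambda I)^{-2}$. Then $b_z=\|B^{1/2}\Phi e_z\|^2$ and $\|B^{1/2}\Phi\|_2\le1$. Since $\sum_{z\in P}b_z\le r+\tau_P^2/\lambda^2\le2r$, we also have $\|B\|_F\le\sqrt{2r}/\lambda$ and $\|B\|_2\le1/\lambda$.

Put $M=Z^TKZ$. Take a polar decomposition $\Phi Z=OM^{1/2}$, and let $B'=O^TBO$. Then
$$b=\|B^{1/2}\Phi(\Gamma'+Z)\|_F^2\le8f+2\langle B',M\rangle.$$
Both $B'$ and $M$ are symmetric. Hence $\langle B',M\rangle=\langle B'',M\rangle$ for the lower triangular matrix $B''=2\,\mathrm{low}(B')-\mathrm{diag}(B')$.

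Clearly $\|B''\|_F\le2\|B\|_F$. Recursive bisection writes the strictly lower part of $B'$ as a sum of at most $L$ matrices, each made of submatrices of $B'$ on disjoint rows and columns. So $\|B''\|_2\le(2L+1)/\lambda$.

Now $M=E^TKZ-\Gamma'^TKZ$, and (10) gives
$$\langle B'',M\rangle\le\|B''\|_F\|\mathrm{low}(E^TKZ)\|_F+\|B''\|_2\|\Gamma'\|_F\|KZ\|_F\lesssim\frac{L\tau_Q}\lambda\sqrt f.$$
Therefore $b\le b/2+O(L\tau_Q/\lambda)\sqrt{b/\theta}$, and the lemma follows. ∎

### A.4 From Reliable Samples to Good Witnesses

**Lemma 8.** *Let $\omega$ be the average of $R$ i.i.d. reliable samples on $P$. Write $K=K[P]$ and $N=K\Omega K+\delta_P^2I$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $N^{-1/2}K^2N^{-1/2}$. With probability at least $0.98$, $\omega$ is good and*
$$\sum_{i:\ \mu_i>4}\mu_i\le64\zeta r\Lambda. \tag{11}$$

*Proof.* The first condition in (6) holds with probability $0.99$ by Markov's inequality.

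Fix $s\in\{4,8,16,\dots\}$ with $s\le n^2/\delta_P^2$. There are at most $4\Lambda$ such values. Let $\lambda^2=s\delta_P^2$, $G=G_\lambda$ and $g_z=Ge_z$. For one reliable sample $w$, put
$$E=\sum_{v_zb_z>1}g_zg_z^T,\qquad Y=\sum_{v_zb_z\le1}w_zg_zg_z^T,\qquad Y_0=\mathbb EY=G^2-E.$$
Property (b) gives $\mathrm{tr}\,E\le\zeta r/s$. Property (a) gives
$$\mathbb EY^2=Y_0^2+\sum_{v_zb_z\le1}v_zb_zg_zg_z^T\preceq2Y_0.$$
Since $Y\succeq0$, we have $\mathbb Ee^{-Y/2}\preceq I-Y_0/2+\mathbb EY^2/8\preceq I-Y_0/4$. Thus $\log\mathbb Ee^{-Y/2}\preceq-Y_0/4$.

Let $\bar Y$ be the average of $Y$ over the $R$ samples. Applying Lemma 1(1) $R$ times gives $\mathbb E\,\mathrm{tr}\,e^{R(Y_0/4-\bar Y/2)}\le n$. So, except with probability $ne^{-R/32}$,
$$G\Omega G\succeq\bar Y\succeq\tfrac12(G^2-E)-\tfrac1{16}I.$$
With probability $0.99$ this holds for all the values of $s$.

The eigenvectors of $E$ with eigenvalue at most $1/8$ span a subspace of codimension at most $8\zeta r/s$. If $(K+\lambda I)y$ lies in this subspace, then
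$$y^TK\Omega Ky\ge\tfrac12\|Ky\|^2-\tfrac18\|(K+\lambda I)y\|^2\ge\tfrac14\|Ky\|^2-\tfrac14\lambda^2\|y\|^2.$$
Hence $\|Ky\|^2\le s\,y^TNy$. By the min–max principle, at most $8\zeta r/s$ of the $\mu_i$ exceed $s$. Since $\mu_1\le n^2/\delta_P^2$, summing over the intervals $(s,2s]$ proves (11).

Finally, $\mu_i\le\sigma_i(K)^2/\delta_P^2$, so $\sum_i\min\{\mu_i,4\}\le4r+r$. Together with (11) and $\zeta\le1/(64\Lambda)$, this gives $\sum_i\mu_i\le6r$. ∎

### A.5 Proof of the Theorem

We use induction on $h$. Condition on the coins of groups $1,\dots,h-1$. This fixes all witnesses at heights below $h$, and it makes the samplers of group $h$ i.i.d. Suppose every block of height $1,\dots,h-1$ has a good witness, and fix one for each.

Let $P$ have height $h$, and let $w$ be the concatenated sample on $P$ of a sampler in group $h$. We show that $w$ is reliable. Property (a) was proved in Appendix A.2. By Lemma 6,
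$$v_z\le\frac{203}t\sum_{Q\ni z}\frac1{f_z^Q},$$
where $Q$ ranges over the blocks in $P$ of heights $1,\dots,h-1$.

Given $\lambda\ge\delta_P$ and $u\ge\zeta$, put $\theta=ut/(203L)\ge16$. If $v_zb_z>u$, then $f_z^Q<b_z/\theta$ for one of these blocks. Lemma 7, together with (5) at each height, gives
$$\sum_{v_zb_z>u}b_z\lesssim\sum_Q\frac{L^2\tau_Q^2}{\theta\lambda^2}\lesssim\frac{L^4\tau_P^2}{tu\lambda^2}.$$
For large $c_0$, this proves (b).

If $h<L$, Lemma 8 shows that all $R$ witnesses of $P$ fail to be good with probability at most $2^{-R}$. There are fewer than $n$ blocks of positive height, so the induction fails with probability at most $n2^{-R}\le0.01$. The case $h=L$ is the theorem. ∎

## Appendix B. Proof of Theorem 3

If the parameters violate $r,m,1/\zeta\le n$, the claimed memory allows us to store every point and take $S=I$. Otherwise we apply Theorem 2 and Lemma 8. In either case we may assume that $\Omega=SS^T$ is good on $[n]$ and satisfies (11). Let $\delta=\nu_r/\sqrt r$.

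### B.1 The Landmarks

Let $N=AA^T+\delta^2I$. By (11), $N^{-1/2}K^2N^{-1/2}\preceq4I+E$ for some $E\succeq0$ with $\mathrm{tr}\,E\le\epsilon r$.

Let $\Pi$ be any orthogonal projector with $\|(I-\Pi)A\|_2\lesssim\delta$. Then $J=(I-\Pi)N^{1/2}$ satisfies $\|J\|_2\lesssim\delta$, and
$$(I-\Pi)K_k^2(I-\Pi)\preceq4JJ^T+JEJ^T.$$
The left side has rank at most $k$. Taking the trace over its range gives
$$\|(I-\Pi)K_k\|_F^2\lesssim\delta^2(k+\epsilon r)\lesssim\epsilon\nu_k^2.$$
Put $Z_0=\Pi K_k\Pi$. Since $\langle K-K_k,K_k\rangle=0$ and $\langle K-K_k,Z_0\rangle\ge0$,
$$\|K-Z_0\|_F^2\le\|K-K_k\|_F^2+2\|(I-\Pi)K_k\|_F^2\le\|K-K_k\|_F^2+O(\epsilon)\nu_k^2. \tag{12}$$
Taking $\Pi$ to be the projector onto the range of $A$ proves part 1.

The matrix in step 3 has spectral norm at most $1$ and squared Frobenius norm at most $2r$. Up to a rotation on the left, it is determined by $A^TA$. Lemma 1(3) gives $AA^T\preceq2ADA^T+\xi^2I$. Hence $\Pi=VV^T$ satisfies $\|(I-\Pi)A\|_2\le\xi$.

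By (6), $\|A-A_r\|_F^2\le\|(K-K_r)S\|_F^2\le100\nu_r^2$, so $\xi\lesssim\delta$. Thus (12) also holds for $\Pi=VV^T$, which we fix from now on.

### B.2 The Matrix $U$

To draw each sample in step 2, give every point an independent uniform label in $[0,1]$. Keep the point while its label is at most $s$ times its leverage score among the rows seen so far. These scores only decrease, so the final sample has the required distribution. They sum to at most $\mathrm{rank}(A)$. By the Chernoff bound, $\tilde O(k/\epsilon^4)$ points suffice at all times with probability $0.99$.

The rows of $V$ have squared norms at most $\ell_z$. Hence $\mathbb E\|V^T(W_i-I)Y\|_F^2\le\|Y\|_F^2/s$ for every fixed $Y$. Lemma 1(2), with deterministic terms split into small pieces, gives $V^TW_iV\succeq I/2$ for $i=1,2$ with probability $0.99$.

Let $M^\star=V^TKV$ and $Y=K-VM^\star V^T$. Then $V^TYV=0$ and $\|Y\|_F\le\|K-Z_0\|_F\lesssim\nu_k$. The matrix
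$$V^TW_1YW_2V=V^T(W_1-I)YW_2V+V^TY(W_2-I)V$$
has expected squared Frobenius norm $O(\nu_k^2/s)$. Multiplying it by $(V^TW_1V)^{-1}$ on the left and $(V^TW_2V)^{-1}$ on the right, and symmetrizing, gives $M-M^\star$. So $\|M-M^\star\|_F\lesssim\epsilon\nu_k$ with probability $0.99$.

For any matrices of equal size,
$$\|K-Z\|_F^2-\|K-Z_0\|_F^2=\|X-Z\|_F^2-\|X-Z_0\|_F^2+2\langle K-X,Z_0-Z\rangle. \tag{13}$$
Take $X=VMV^T$ and $Z=V[M]_k^+V^T$. Then $\|X-Z\|_F\le\|X-Z_0\|_F\lesssim\nu_k$. The inner product equals $\langle M^\star-M,V^T(Z_0-Z)V\rangle\lesssim\epsilon\nu_k^2$. Combining this with (12) and rescaling $\epsilon$ proves part 2. The failure probabilities sum to less than $0.2$. ∎

## Appendix C. Proof of Theorem 4

Fix an integer $q$ and $\eta\in(0,0.01]$, to be chosen at the end. For a large constant $c_1$, set
$$r=\lceil c_1q\Lambda^3\rceil,\qquad p=\lceil c_1\Lambda/\eta^2\rceil,\qquad\alpha^2=\frac{\eta^2}{10^6p},\qquad\zeta=\frac{\alpha^2}{5r\Lambda}.$$
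Run Algorithm 1 with $m=p+R+2$. It stores $\tilde O(q^2/\eta^6)$ points. If $r$, $m$ or $1/\zeta$ exceeds $n$, we can instead store all points and compute exactly.

Condition on the event of Theorem 2. At every scale at least $\nu_r/\sqrt r$ we have $\sum_zb_z\le2r$, so (a) and (b) give
$$\sum_zv_zb_z^2=\int_0^{n^2}\sum_{v_zb_z>u}b_z\,du\le2\zeta r+\zeta r\ln(n^2/\zeta)\le\alpha^2. \tag{14}$$

### C.1 Choosing the Scale

Use one output sample as $w$ and the average of $R$ others as a witness $\omega$ on $[n]$. Let $\delta$ be the least value with $\delta^2\in\{2^{i+1}\gamma^2/r:i\ge0\}$ and $F(\delta)\le40q\Lambda$. The regularization in (3) is $\lambda=\delta/\eta$.

**Lemma 9.** *With probability at least $0.95$, $\ \nu_r/\sqrt r\le\delta\lesssim\nu_q/\sqrt q$.*

*Proof.* In Lemma 5, $\mathbb E\sum_iw_i\rho_i=2\|K-K_q\|_F^2$. Markov's inequality gives the upper bound with probability $0.99$.

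Put $\delta_0=\nu_r/\sqrt r$. If $\|K-K_r\|_F\le\gamma$, then $\delta^2\ge2\gamma^2/r\ge\delta_0^2$. Otherwise, take the scores $b_z$ at scale $\delta_0$ and let $d=\sum_zb_z$. Then $d\ge r/8$. Indeed, if $\sigma_r(K)\ge\delta_0$, the top $r$ eigenvalues contribute at least $r/4$. If not, the others contribute at least $\|K-K_r\|_F^2/(4\delta_0^2)\ge r/8$.

With probability $0.98$ the witness is good. Lemma 7 with $Q=P=[n]$ then gives $\theta=O(L^2)$ such that $\mathcal B=\{z:f_z^{[n]}\ge b_z/\theta>0\}$ has total score at least $d/2$. By (14) and Chebyshev's inequality, $\sum_{\mathcal B}w_zb_z\ge d/4$ with probability $0.99$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{\mathcal B}w_zb_z\Big)^2\le F(\delta_0)\sum_{\mathcal B}\Big(w_z^2b_z^2+\frac{w_zb_z^2}{f_z(w,\delta_0)}\Big).$$
By (14) and Lemma 6, the last sum has mean at most $d+1+\theta d$. So, with a further failure probability of $0.01$, $F(\delta_0)\gtrsim r/L^2$. For large $c_1$ this exceeds $40q\Lambda$. Since $F$ is non-increasing, $\delta>\delta_0$. ∎

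Fix such a $\delta$ and let $G=G_\delta$, so that $K=KG+\delta G$. The remaining samples $S_0,\dots,S_p$ are independent of $\delta$. Define
$$\tilde A=\begin{bmatrix}A\\ \lambda I\end{bmatrix},\quad J=\begin{bmatrix}I_n\\0\end{bmatrix},\quad H=\tilde A^T\tilde A,\quad\Delta_i=G(W_i-I)G,\quad\Theta_i=\begin{bmatrix}\Delta_i\\ \eta S_0^T\Delta_i\end{bmatrix}.$$
From $A^T=S_0^T(K+\delta I)G$ we obtain
$$A^TW_iG=\tilde A^T(JG+\Theta_i). \tag{15}$$
By (14), $\mathbb E\|\Delta_i\|_F^2\le\alpha^2$. Multiplication by an independent sample preserves expected squared Frobenius norms. So, with probability $0.99$,
$$\|\Delta_0\|_F\le\eta,\qquad\|S_1^T\Delta_0\|_F,\ \|S_2^T\Delta_0\|_F,\ \|\Theta_1S_2\|_F\le1. \tag{16}$$

### C.2 Estimating the Gram Matrix

Call $i\ge1$ *regular* if $\|\Theta_i\|_F\le\eta$. We have $\mathbb E\|\Theta_i\|_F^2\le2\alpha^2$. With probability $0.99$ over $S_0$, the conditional probability $\pi$ that a given $i$ is not regular is therefore at most $2\cdot10^{-4}/p$. All $i$ are then regular with probability $0.99$.

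For regular $i$, and for $i=0$, we have $\|GS_i\|_2^2=\|G^2+\Delta_i\|_2\le1+\eta$. By (15),
$$A=GA+\delta GS_0=GW_iA-\Theta_i^T\tilde A+\delta GS_0.$$
Hence $\|Ay\|\le(1+\eta)\|S_i^TAy\|+3\eta\|\tilde Ay\|$ for all $y$. It follows that $\|\tilde Ay\|\le(1+\eta)(y^TH_iy)^{1/2}+3\eta\|\tilde Ay\|$, and so
$$H\preceq(1+10\eta)H_i. \tag{17}$$

Let $Y_i=H^{1/2}H_i^{-1}H^{1/2}$. Given $S_0$, we have $\mathbb EY_i^{-1}=I$. Condition further on all $i$ being regular. The $Y_i$ remain independent, and $Y_i\preceq(1+10\eta)I$. Since $Y_i\succeq2I-Y_i^{-1}$, their conditional mean is at least $\big(2-\frac1{1-\pi}\big)I\succeq(1-\eta)I$. Lemma 1(2) now gives, with probability $0.99$,
$$(1-O(\eta))H\preceq\hat H\preceq(1+O(\eta))H. \tag{18}$$

### C.3 The Spectral Bound

For $i=1,2$, let $O_i=\tilde AH_i^{-1}A^TS_i$ and $D_i=O_iS_i^T-J$. By (17), $\|\tilde AH_i^{-1/2}\|_2\le2$, and so $\|O_i\|_2\le2$. Direct calculation and (15) give
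$$D_iA=\begin{bmatrix}0\\ \lambda I\end{bmatrix}-\lambda^2\tilde AH_i^{-1},\qquad D_iG=\tilde AH_i^{-1}\tilde A^T(JG+\Theta_i)-JG.$$
Together with (16), these show that $\|D_iA\|_2\le3\lambda$, and that $D_iG$, $D_1GS_2$ and $D_i\Delta_0$ have spectral norm $O(1)$.

Next, $AS_0^TG=(K+\delta I)(G^2+\Delta_0)$, which rearranges to
$$K(I+\Delta_0)=AS_0^TG+\delta G-\delta\Delta_0.$$
Multiplying on the left by $D_i$ and using $\|\Delta_0\|_2\le\eta$ gives $\|D_iK\|_2\lesssim\lambda$. Also,
$$\|D_1KS_2\|_2\le\|D_1K\|_2\|GS_2\|_2+\delta\|D_1GS_2\|_2\lesssim\lambda.$$

Let $\bar K=JKJ^T$ and $X=\tilde AU_1\tilde A^T=\mathrm{sym}(O_1S_1^TKS_2O_2^T)$. Since
$$O_1S_1^TKS_2O_2^T-\bar K=D_1KS_2O_2^T+J(D_2K)^T,$$
we conclude that
$$\|\bar K-X\|_2\lesssim\lambda\lesssim\frac{\nu_q}{\eta\sqrt q}. \tag{19}$$
Take $\eta=0.01$ and let $q$ be a large constant multiple of $k$. The upper left block of (19) gives part 1.

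### C.4 The Frobenius Bound

Take $\eta=\epsilon\le0.01$ and $q=\lceil k/\epsilon^4\rceil$. Then (19) reads $\|\bar K-X\|_2\lesssim\epsilon\nu_k/\sqrt k$.

With probability $0.99$, $\|S_1^T(K-K_k)S_2\|_F\le10\nu_k$. Splitting $K=K_k+(K-K_k)$ then shows that $\bar K-X$ is within Frobenius distance $O(\nu_k)$ of a matrix of rank at most $3k$. Therefore
$$\|\bar K-X\|_F^2\le3k\|\bar K-X\|_2^2+O(\nu_k^2)\lesssim\nu_k^2.$$

Let $Z_0=JK_kJ^T$ and $Z=\tilde AU_2\tilde A^T$. Then $\|X-Z_0\|_F\lesssim\nu_k$. By (18), $\|\tilde AY\tilde A^T\|_F=(1\pm O(\epsilon))\|\hat H^{1/2}Y\hat H^{1/2}\|_F$ for every $Y$. The range of $[X]_k^+$ lies in that of $\tilde A$, so (4) gives
$$\|X-Z\|_F\le(1+O(\epsilon))\|X-[X]_k^+\|_F\le(1+O(\epsilon))\|X-Z_0\|_F.$$
Since $Z_0-Z$ has rank at most $2k$,
$$|\langle\bar K-X,Z_0-Z\rangle|\le\sqrt{2k}\,\|\bar K-X\|_2\|Z_0-Z\|_F\lesssim\epsilon\nu_k^2.$$
Identity (13), applied to $\bar K$, yields $\|\bar K-Z\|_F^2\le\|K-K_k\|_F^2+O(\epsilon)\nu_k^2$. Restricting to the upper left block and rescaling $\epsilon$ proves part 2. The failure probabilities sum to less than $0.2$. ∎

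## References

N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

A. Bakshi, N. Chepurko and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. *FOCS*, 2020.

R. Bhattacharjee, E. N. Epperly, C. Musco and A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503, 2026.

D. Calandriello, A. Lazaric and M. Valko. Distributed adaptive sampling for kernel matrix approximation. *AISTATS*, 2017.

K. L. Clarkson and D. P. Woodruff. Low-rank PSD approximation in input-sparsity time. *SODA*, 2017.

M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

M. B. Cohen, J. Nelson and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

C. Estan and G. Varghese. New directions in traffic measurement and accounting. *SIGCOMM*, 2002.

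M. Ghashami, D. Perry and J. M. Phillips. Streaming kernel principal component analysis. *AISTATS*, 2016.

R. Jayaram, D. P. Woodruff and S. Zhou. Streaming algorithms with few state changes. arXiv:2406.06821, 2024.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

C. Musco and C. Musco. Recursive sampling for the Nyström method. *NIPS*, 2017.

C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*, 2017.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NIPS*, 2017.

S. Wang, L. Luo and Z. Zhang. SPSD matrix approximation vis column selection: theories, algorithms, and extensions. *JMLR*, 2016.

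S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *JMLR*, 2013.

S. Wang, Z. Zhang and T. Zhang. Towards more efficient SPSD matrix approximation and CUR matrix decomposition. *JMLR*, 2016.
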